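# A short consistency proof for feedback identification of conductance-based models under uniform excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the consistency theorem of Burghi, Schoukens and Sepulchre for discrete-time conductance-based neuron models identified under output feedback. The setting is theirs: bounded independent zero-mean current noise, exact voltage measurements, known channel kinetics and initial gating states, and contracting dynamics. Persistency of excitation is taken to be uniform in the data length, for either the sample Gram matrix of the regressors or its mean. A counterexample shows that the theorem is false if these matrices are merely positive definite. The proof replaces the general convergence theory of the prediction error method by one least-squares inequality and two elementary estimates. It also gives the almost sure rate $O(\sqrt{(\log N)/N})$ for $N$ samples.

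*Key words:* Closed-loop identification; Least squares; Strong consistency; Contraction analysis; Neuronal models.

## 1 Introduction

A neuron can spike and oscillate, so it lacks the stability on which convergence results in system identification usually rest. Burghi, Schoukens and Sepulchre [3] observed that the feedback of a voltage-clamp experiment makes a conductance-based model contracting. Their main result [3, Theorem 1] asserts that the prediction error method (PEM) then estimates the capacitance, maximal conductances and reversal potentials consistently. It assumes known kinetics and initial gating states, exact voltage measurements, bounded independent zero-mean noise, and persistently exciting data.

Our aim is to prove this theorem by simpler means. The original proof, the only one we know of, imports Ljung's theorem on the uniform convergence of PEM cost functions [10]. To meet its conditions, the authors derive exponential incremental bounds for the closed loop and the predictor, and construct restarted trajectories satisfying fourth-moment estimates. They then pass from convergence of the costs to convergence of their minimizers.

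One hypothesis needs care. As printed, the excitation assumption of [3] asks that the normalized Gram matrix of the regressors and its mean be positive definite for each large $N$. Read literally, this does not imply consistency (Example 2). We use the customary meaning of persistency, a positive lower bound that is uniform in $N$, and require it of only one of the two matrices. No other hypothesis is strengthened.

The techniques we use have a long history. Martingale proofs of consistency for least squares go back at least to Ljung [9], Anderson and Taylor [1], and Lai and Wei [8]. Their results cover the unconstrained estimator when excitation is assumed of the sample Gram matrix, and in that case [8] needs less excitation than we do. Our probabilistic lemma is the inequality of Hoeffding [7] and Azuma [2], which we combine with McDiarmid's bounded-differences argument [12]. That argument was applied to contracting random recursions in [4,5]. The closest work in method is that of Ziemann, Sandberg and Matni [13], who use it with a least-squares inequality and information-theoretic tools to bound expected prediction errors. Our contribution is to reduce the theorem of [3] to the most elementary forms of these ideas, and to correct its excitation hypothesis.

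The reduction rests on the linearity of the predictor in its parameters. Comparing the cost at the estimate with the cost at the true parameters bounds the error by an average of bounded martingale differences. When the sample Gram matrix is uniformly positive definite, this is the whole proof, and contraction plays no part. Contraction serves only to transfer excitation from the mean Gram matrix to the sample one. For that, it suffices that each noise sample has a bounded total effect on the trajectory. We need no uniform law of large numbers, no martingale convergence theorem and no lemma of [3].

Section 2 states the two estimates, which are proved in the Appendix. Section 3 recalls the model, and Section 4 gives the assumptions, the theorem and its proof. Section 5 illustrates the excitation hypothesis.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and "w.p. 1" means with probability one. For $N\ge2$ we set
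$$\eta_N=\sqrt{(\log N)/N}.$$
For a random sequence, "$a_N=O(\eta_N)$ w.p. 1" means that $\limsup_N\|a_N\|/\eta_N<\infty$ w.p. 1.

### 2.1 Averages of bounded martingale differences

**Lemma 1** ([2,7]). *Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be $\sigma$-fields and let $L>0$. For $1\le k\le N$, let $d_{N,k}$ be $\mathcal F_k$-measurable, with $|d_{N,k}|\le L$ and $E[d_{N,k}\mid\mathcal F_{k-1}]=0$. Then*
$$\frac1N\sum_{k=1}^N d_{N,k}=O(\eta_N)\quad\text{w.p. 1}.$$

The proof is in Appendix A.1.

### 2.2 Sensitivity of contracting dynamics

Let $f$ be continuously differentiable, and consider
$$x_{k+1}=f(x_k,u_k),\qquad u_k\in U. \tag{1}$$
A set $X$ is *positively invariant* if $f(X\times U)\subseteq X$.

**Definition 1** ([11]). The dynamics (1) is *contracting* in $X$ for inputs in $U$ if there are $\epsilon>0$, $\alpha\in(0,1)$ and symmetric matrices $P_k(x)\ge\epsilon I$ with
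$$\frac{\partial f}{\partial x}^{\!\top}P_{k+1}(f(x,u))\,\frac{\partial f}{\partial x}\le\alpha^2P_k(x)\qquad(k\ge0,\ x\in X,\ u\in U). \tag{2}$$

**Lemma 2.** *Let (1) be contracting in a compact positively invariant set $X$, for inputs in a compact set $U$. Fix $x_0\in X$, let the inputs $u_k\in U$ depend differentiably on a real parameter, and denote the derivative by a prime. Then*
$$\sum_{k\ge0}\|x_k'\|\le K\sum_{k\ge0}\|u_k'\|,$$
*where $K<\infty$ depends neither on $x_0$ nor on the inputs.*

The proof is in Appendix A.2.

## 3 Conductance-based models under feedback

The model of [3] describes a membrane voltage $v_k$, held near a reference $r_k$ by a feedback of gain $\gamma>0$ and disturbed by a noise current $e_k$:
$$c\,\frac{v_{k+1}-v_k}{t_s}=-\bar g_0(v_k-\nu_0)-\sum_{j=1}^{n_{\rm c}}\bar g_j\,m_{j,k}^{\alpha_j}h_{j,k}^{\beta_j}(v_k-\nu_j)+\gamma(r_k-v_k)+e_k. \tag{3}$$
Here $t_s>0$ is the sampling period, and $\alpha_j,\beta_j$ are nonnegative integers. The unknowns are the capacitance $c>0$, the conductances $\bar g_j>0$ and the reversal potentials $\nu_j\in\mathbb R$.

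The gating variables $m_j,h_j$ with a nonzero exponent form a vector $w\in\mathbb R^{n_w}$. Each component $z$ of $w$ obeys
$$z_{k+1}=z_k+\frac{t_s}{\tau_z(v_k)}\big(z_\infty(v_k)-z_k\big), \tag{4}$$
where $z_\infty:\mathbb R\to[0,1]$ and $\tau_z:\mathbb R\to[\tau_{\min},\tau_{\max}]\subset(0,\infty)$ are continuously differentiable. These functions and the exponents are the *kinetics* of a channel. All initial states are deterministic.

## 4 Identification with the PEM

Assumptions 1–5 below are those of [3], with the same numbering. Fix $\beta>0$.

### 4.1 Data-generating system

**Assumption 1.** The $e_k$ are independent, have mean zero and variance $\sigma_e^2$, and satisfy $|e_k|\le\beta$.

**Assumption 2.** The reference is deterministic, with $|r_k|\le\beta$. Both $r_k$ and $v_k$ are observed without error.

**Assumption 3.** For inputs $(r,e)\in[-\beta,\beta]^2$, the closed loop (3)–(4) is contracting in a positively invariant box $[v_{\min},v_{\max}]\times[0,1]^{n_w}$ that contains $(v_0,w_0)$.

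The output to be predicted is $y_k=-(v_{k+1}-v_k)/t_s$.

### 4.2 Consistency with fixed channel kinetics

The predictor is built from $n_{\rm m}\ge n_{\rm c}$ channels with known kinetics. Its gating variables $\hat m_j,\hat h_j$ form a vector $\hat w$ and obey equations of the form (4), driven by the measured voltage.

**Assumption 4.** The first $n_{\rm c}$ channels of the predictor have the true kinetics. For inputs $v\in\mathbb R$, the dynamics of $\hat w$ is contracting in $[0,1]^{n_{\hat w}}$, and this set is positively invariant.

**Assumption 5.** The gating variables of these $n_{\rm c}$ channels start at their true values, and $\hat w_0\in[0,1]^{n_{\hat w}}$.

The prediction of $y_k$ is $\psi_k\theta$, with the row vectors
$$\psi_k=\big(p_k,\ v_kp_k,\ \gamma(r_k-v_k)\big),\qquad p_k=\Big(1,\ \hat m_{1,k}^{\hat\alpha_1}\hat h_{1,k}^{\hat\beta_1},\ \dots,\ \hat m_{n_{\rm m},k}^{\hat\alpha_{n_{\rm m}}}\hat h_{n_{\rm m},k}^{\hat\beta_{n_{\rm m}}}\Big).$$
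The true parameter vector $\bar\theta$ has the corresponding blocks
$$\bar\theta^{(1)}_j=-\bar g_j\nu_j/c,\qquad\bar\theta^{(2)}_j=\bar g_j/c,\qquad\bar\theta^{(3)}=-1/c$$
for $0\le j\le n_{\rm c}$, and $\bar\theta^{(1)}_j=\bar\theta^{(2)}_j=0$ for $j>n_{\rm c}$. By Assumptions 4 and 5, the predictor reproduces the true gating variables, so (3) reads
$$y_k=\psi_k\bar\theta-e_k/c. \tag{5}$$

Let $\mathcal D$ be any compact set containing $\bar\theta$. The estimate $\hat\theta_N$ is any minimizer over $\mathcal D$ of
$$V_N(\theta)=\frac1N\sum_{k=1}^N(y_k-\psi_k\theta)^2.$$
Excitation is measured by
$$R_N=\frac1N\sum_{k=1}^N\psi_k^\top\psi_k,\qquad\lambda_N=\lambda_{\min}(R_N),\qquad\bar\lambda_N=\lambda_{\min}(E[R_N]).$$

**Assumption 6** (Uniform persistency of excitation). At least one of the following holds:

- (i) $\liminf_N\lambda_N>0$ w.p. 1;
- (ii) $\liminf_N\bar\lambda_N>0$.

The wording in [3] only asks for $\lambda_N>0$ and $\bar\lambda_N>0$ at each large $N$. However, the last step of the proof there needs the minimum of $E[V_N]$ to stay well separated as $N$ grows, which is what (ii) provides.

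**Theorem 1.** *Under Assumptions 1–5, the following hold w.p. 1:*

- *(a)* $\lambda_N\|\hat\theta_N-\bar\theta\|=O(\eta_N)$;
- *(b)* $R_N-E[R_N]=O(\eta_N)$.

*If Assumption 6 also holds, then $\hat\theta_N-\bar\theta=O(\eta_N)$ w.p. 1. In particular, $\hat\theta_N\to\bar\theta$ w.p. 1.*

*Proof.* (a) Put $\delta=\hat\theta_N-\bar\theta$ and $s_N=\frac1{cN}\sum_{k=1}^N\psi_k^\top e_k$. Since $\bar\theta\in\mathcal D$, equation (5) gives
$$0\ge V_N(\hat\theta_N)-V_N(\bar\theta)=\delta^\top R_N\delta+2\delta^\top s_N\ge\lambda_N\|\delta\|^2-2\|\delta\|\,\|s_N\|.$$
Hence $\lambda_N\|\delta\|\le2\|s_N\|$.

The variables $v_k,\hat w_k,r_k$ stay in fixed compact sets, so $\psi_k$ is uniformly bounded. Moreover, $\psi_k$ is a function of $e_0,\dots,e_{k-1}$. Each entry of $\psi_k^\top e_k$ is therefore a bounded martingale difference for $\mathcal F_k=\sigma(e_0,\dots,e_k)$, and Lemma 1 gives $s_N=O(\eta_N)$ w.p. 1. This proves (a), and with it the final claim in case (i).

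(b) Regard the noise samples as free variables in $[-\beta,\beta]$, and let a prime denote $\partial/\partial e_j$. Apply Lemma 2 to the closed loop, and then to the predictor with inputs in $[v_{\min},v_{\max}]$. With $K_1,K_2$ the two constants,
$$\sum_k|v_k'|\le K_1,\qquad\sum_k\|\hat w_k'\|\le K_1K_2.$$
Let $T_N$ be an entry of $NR_N$. It is the sum over $k$ of one fixed polynomial in the bounded variables $(v_k,\hat w_k,r_k)$, so $|T_N'|$ is bounded uniformly in $N$, $j$ and the noise. Thus changing a single noise sample changes $T_N$ by at most a constant $L$, independent of $N$.

Let $\mathcal G_k=\sigma(e_0,\dots,e_{k-1})$, with $\mathcal G_0$ trivial. Then $T_N-E[T_N]=\sum_{k=1}^Nd_{N,k}$, with the martingale differences
$$d_{N,k}=E[T_N\mid\mathcal G_k]-E[T_N\mid\mathcal G_{k-1}].$$
By independence, $d_{N,k}=E[T_N-\tilde T_N\mid\mathcal G_k]$, where $\tilde T_N$ is computed with $e_{k-1}$ replaced by an independent copy. So $|d_{N,k}|\le L$, and Lemma 1 proves (b).

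Finally, $|\lambda_N-\bar\lambda_N|\le\|R_N-E[R_N]\|\to0$ w.p. 1, so case (ii) implies case (i). ∎

The physical parameters are $c=-1/\bar\theta^{(3)}$, $\bar g_j=-\bar\theta^{(2)}_j/\bar\theta^{(3)}$ and $\nu_j=-\bar\theta^{(1)}_j/\bar\theta^{(2)}_j$, for $0\le j\le n_{\rm c}$. The denominators are nonzero, so under Assumptions 1–6 the corresponding estimates converge at the same rate.

**Remark 1.** The excitation may fade slowly. By (a) and (b), consistency holds under Assumptions 1–5 as soon as $\lambda_N/\eta_N\to\infty$ w.p. 1, or $\bar\lambda_N/\eta_N\to\infty$.

**Remark 2.** The statement that [3] obtains from Ljung's theorem also follows, under Assumptions 1–5 alone. With $\delta=\theta-\bar\theta$,
$$V_N(\theta)-E[V_N(\theta)]=\delta^\top(R_N-E[R_N])\delta+2\delta^\top s_N+\frac1{c^2N}\sum_{k=1}^N(e_k^2-\sigma_e^2).$$
The first two terms were estimated above, and Lemma 1 applies to the third. Hence $\sup_{\mathcal D}|V_N-E[V_N]|=O(\eta_N)$ w.p. 1.

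## 5 Examples

Both examples use one channel with a single gate $m$ of exponent one, and a predictor with the same channel. Take $c=t_s=\beta=1$ and
$$\tau_m\equiv1,\quad m_\infty(v)=\frac1{1+\exp(-v)},\quad\nu_0=\nu_1=0,\quad\bar g_0=\gamma=\tfrac12,\quad\bar g_1=a\in(0,\tfrac14].$$
Let the $e_k$ be independent and equal to $\pm a$ with equal probabilities. Start from $v_0=0$ and $m_0=\hat m_0=\frac12$. Then
$$v_{k+1}=-a\,m_kv_k+\tfrac12r_k+e_k,\qquad m_{k+1}=m_\infty(v_k), \tag{6}$$
and $\psi_k=\big(1,\ m_k,\ v_k,\ m_kv_k,\ \tfrac12(r_k-v_k)\big)$.

The box $[-2,2]\times[0,1]$ is positively invariant for inputs in $[-1,1]^2$. On it, the squared Frobenius norm of the state Jacobian is at most $5a^2+\frac1{16}\le\frac38$, so (2) holds with $P_k=I$. The state Jacobian of the predictor is zero. Assumptions 1–5 therefore hold for every deterministic reference with $|r_k|\le1$.

**Example 1** (Repeated pulses). Let $r_k=\frac12$ for $k\equiv2,3\pmod5$, and $r_k=0$ otherwise. In the limiting case $a=0$, the sequence $\psi_1,\psi_2,\dots$ has period five. With $\mu=m_\infty(\frac14)\ne\frac12$,
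$$\begin{bmatrix}\psi_1\\ \psi_2\\ \psi_3\\ \psi_4\\ \psi_5\end{bmatrix}=\begin{bmatrix}1&1/2&0&0&0\\ 1&1/2&0&0&1/4\\ 1&1/2&1/4&1/8&1/8\\ 1&\mu&1/4&\mu/4&-1/8\\ 1&\mu&0&0&0\end{bmatrix}.$$
This matrix is invertible. Indeed, for $q$ in its kernel, rows 1 and 5 give $q_1=q_2=0$, row 2 gives $q_5=0$, and rows 3 and 4 give $q_3=q_4=0$.

For $a>0$, equation (6) gives $|v_{k+1}-\frac12r_k|\le3a$. So $\psi_k$ differs from its value at $a=0$ by $O(a)$, uniformly in $k$ and in the noise. Fix $a$ so small that, for some $\kappa>0$, every block of rows $\psi_{5i+1},\dots,\psi_{5i+5}$ has smallest singular value at least $\kappa$. Then $\liminf_N\lambda_N\ge\kappa^2/5$, and Theorem 1 gives consistency.

**Example 2** (Positive definiteness is not enough). Keep the same $a$, but apply only the first pulse: $r_2=r_3=\frac12$, and $r_k=0$ otherwise. The rows $\psi_1,\dots,\psi_5$ are unchanged. For all $N\ge5$, the matrix $R_N$ is thus positive definite for every realization, and so is $E[R_N]$. All the hypotheses printed in [3] hold.

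Let $\mathcal D$ be the closed unit ball centered at $\bar\theta$, and consider a realization with $\hat\theta_N\to\bar\theta$. For large $N$ the minimizer is interior, so the derivative of $V_N$ at $\hat\theta_N$ along $q=(0,0,1,0,2)^\top$ vanishes. Since $\psi_kq=r_k$, this says
$$(\psi_2+\psi_3)(\hat\theta_N-\bar\theta)+e_2+e_3=0.$$
Letting $N\to\infty$ gives $e_2+e_3=0$, an event of probability $\frac12$. The estimates therefore fail to converge to $\bar\theta$ with probability at least $\frac12$.

## 6 Conclusion

Under the assumptions of [3], with excitation understood uniformly in the data length, we proved that the PEM estimates converge almost surely at the rate $O(\sqrt{(\log N)/N})$. When excitation is assumed of the sample Gram matrix, a least-squares inequality and one martingale bound suffice. When it is assumed only of the mean, contraction and a second use of the same bound complete the proof. Positive definiteness at each data length, without a quantitative lower bound, does not give consistency.

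## A Proofs

### A.1 Proof of Lemma 1

Rescale so that $L=1$, and put $S_N=\sum_{k=1}^Nd_{N,k}$. For $|d|\le1$ and $t\in\mathbb R$, convexity gives $\exp(td)\le\cosh t+d\sinh t$. Conditioning successively on $\mathcal F_{N-1},\dots,\mathcal F_0$ yields
$$E[\exp(tS_N)]\le(\cosh t)^N\le\exp(Nt^2/2).$$
For $t=\pm\eta_N$ the right side is $\sqrt N$, so Markov's inequality gives
$$\Pr\big(\eta_N|S_N|>2\log N\big)\le2N^{-3/2}.$$
These probabilities are summable. By the Borel–Cantelli lemma, w.p. 1 we have $|S_N|/N\le2\eta_N$ for all large $N$. ∎

### A.2 Proof of Lemma 2

Let $J_k$ and $B_k$ be $\partial f/\partial x$ and $\partial f/\partial u$ at $(x_k,u_k)$. Since (1) is time-invariant, we may iterate (2) from any time $j$, starting with the metric $P_0$. This gives
$$\epsilon\,\|J_{j+n-1}\cdots J_j\|^2\le\alpha^{2n}\|P_0(x_j)\|. \tag{7}$$
If $P_0$ is bounded on $X$, there are thus $C<\infty$ and $\rho\in(0,1)$, common to all solutions, with
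$$\|J_{j+n-1}\cdots J_j\|\le C\rho^n\qquad(j,n\ge0), \tag{8}$$
an empty product being the identity. By the chain rule and $x_0'=0$,
$$x_k'=\sum_{j<k}J_{k-1}\cdots J_{j+1}B_ju_j'.$$
Taking norms and summing over $k$ proves the lemma, with $K=\frac{C}{1-\rho}\max_{X\times U}\|\partial f/\partial u\|$.

This covers the constant metrics used in the proof in [3]. Definition 1 also allows an unbounded $P_0$, and (8) then follows from a standard compactness argument, as in the uniformity lemma of [6]. By (7), the open sets
$$O_n=\{(x_0,u_0,u_1,\dots):\|J_{n-1}\cdots J_0\|<\tfrac12\},\qquad n\ge1,$$
cover the compact product space $X\times U\times U\times\cdots$. So $O_1,\dots,O_M$ cover it for some $M$. Starting from its earliest factor, any product of $n$ consecutive Jacobians then splits into blocks of length at most $M$ and norm below $\frac12$, and a remainder of fewer than $M$ factors. There are at least $n/M-1$ blocks. Hence (8) holds with $\rho=2^{-1/M}$ and $C=2\big(1+\max_{X\times U}\|\partial f/\partial x\|\big)^M$. ∎
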